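\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\DW}{\mathbf{DW}}
\newcommand{\Gr}{\mathbf{Gr}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\crhp}{\overline{\C}_+\cup\{\infty\}}
\newcommand{\adw}{\alpha_{\mathrm{DW}}}
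\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Beating the Davis-Wielandt Shell: Limits of Graphical Stability Analysis of MIMO LTI Systems in Generic Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separation of Davis-Wielandt (DW) shells is known to dominate the usual planar stability conditions for feedback loops of $n$-channel linear time-invariant systems. This paper compares it with arbitrary conditions of a given size. Conservatism is measured by the radius of the neighborhood of a loop that a condition certifies. For tests that compare two pictures at one frequency, order $\eps^{-3}$ pixels are necessary and sufficient to come within $\eps$ of the DW radius on all pairs, for every $n\geq2$. Exceeding that radius by $\eps$ on even one pair, in a fixed fraction of the unitary coordinate systems, takes a number of pixels exponential in $n$. For criteria with arbitrary decision rules, we count the bits needed to certify a given stable loop in a fixed fraction of the orthonormal coordinate systems. Shells augmented by $d\leq n-5$ signal directions define a threshold. Radii below it cost $O(nd)$ bits and radii above it cost $\Omega(n(d+1))$ bits, with constants depending only on the distance to the threshold. In this setting, no criterion with $o(n)$ bits improves asymptotically on the DW shell for complex systems, or on a real version of it for real systems. For many copies of a fixed loop, improving on the DW radius by a fixed amount takes $\Omega(n^2)$ bits over either field.
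\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{graphical} stability condition replaces each component of a feedback loop by a picture and reaches its verdict from the two pictures alone. For single-input and single-output systems nothing is lost in this step, because a frequency response is already a point of the plane. For multi-input and multi-output (MIMO) linear time-invariant (LTI) systems with $n$ channels, a frequency response has $2n^2$ real parameters, and one must decide what the picture should retain.

Many choices have been proposed, among them singular values \cite{zdg}, the numerical range and its phases \cite{phase}, and the scaled relative graph (SRG) \cite{ryu,chaffey}. The three-dimensional Davis-Wielandt (DW) shell \cite{wielandt,davis} was developed for control by Lestas \cite{lestas}. Zhang, Yang, Ringh and Qiu \cite{phantom} showed that the lower-dimensional sets are images of this shell, and that a one-parameter family of rotated SRGs recovers DW separation. Extending \cite{lps}, they also proved that two subspaces have disjoint shells exactly when no unitary change of coordinates in one of them makes them intersect. The shell and the rotated SRGs have since been applied to robust stability \cite{symmetry}, to networks \cite{cactus}, and to decentralized certificates for power systems \cite{huang}.

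These results rank a list of known conditions. They also imply that no \emph{unitarily invariant} picture improves on the shell. Invariance is an assumption, however, and useful conditions violate it. Gershgorin bands \cite{rosenbrock} and matrix-valued multipliers \cite{liu} can certify loops whose shells intersect. Three questions therefore remain. Could some other planar picture do the work of the shell? Could a picture with four, or a hundred, dimensions do better? And how much must the components reveal if the shell is to be beaten?

We answer these questions without assuming that a condition is invariant, convex, quadratic or continuous. A condition is judged by the radius of the neighborhood of a loop that it certifies. To count as an improvement on a loop, it has to succeed in a non-negligible fraction of the orthonormal coordinate systems in which that loop can be written. The same change of coordinates is applied to both components, so the loop and its true margin are unaffected. This requirement expresses that the relevant signal directions are not known beforehand. Without it, a condition could be written down for the single loop at hand. The main contributions are the following.
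\begin{itemize}
\item \emph{Three dimensions are needed to match the shell.} For every $n\geq2$, separating all pairs whose shells are $\eps$ apart takes order $\eps^{-3}$ pixels, and this many suffice (Theorem~\ref{thm:three}). Hence no finite collection of bounded planar pictures has gaps at least proportional to those of the shells.
\item \emph{Order $n$ dimensions are needed to beat it.} For every pair with $n\geq3$, a test with $M$ pixels exceeds the DW radius by $\eps$ in at most a fraction $2Me^{-n\eps^2/32}$ of the unitary coordinate systems. A picture of dimension $4n$ reaches the true radius (Theorem~\ref{thm:gap}).
\item \emph{The price in bits is determined loop by loop.} For arbitrary decision rules and $d\leq n-5$, let $\alpha_d$ be the radius given by shells augmented with $d$ signal directions. At a fixed distance from $\alpha_d$, smaller radii cost $O(nd)$ bits in all coordinates, and larger radii cost $\Omega(n(d+1))$ bits in any fixed fraction of them (Theorem~\ref{thm:main}). For complex systems $\alpha_0$ is the DW radius. For real systems in real coordinates it comes from a real version of the shell.
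\item \emph{The price can be estimated from the shells.} We bound $\alpha_d$ on both sides by the depth to which the shells overlap (Proposition~\ref{prop:depth}). For many copies of a fixed loop, a fixed improvement on the DW radius costs $\Omega(n^2)$ bits (Corollary~\ref{cor:copies}).
\end{itemize}
The bounds that grow with $n$ are informative for large $n$, and their constants are not optimized. They do not conflict with \cite{rosenbrock,liu}, where a diagonal or block structure is known in advance.

The closest work in spirit is that of Peng and Liu \cite{peng}. For a prescribed reporting interface, they identify the best certifiable margin with the worst case over all systems that give the same report. Here the interface is free and only its size is limited. Our two models are covers by rectangles, as in communication complexity \cite{kn}. That field has studied subspace intersection over finite fields \cite{lsww,ss} and the vector-in-subspace problem \cite{kr}. The principle that limited information cannot break the symmetry of a large unitary group goes back to Gromov and Milman \cite{gm}.

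Section~\ref{sec:form} formulates the two models, and Section~\ref{sec:shell} collects the geometry that is needed. Section~\ref{sec:pixels} treats pictures and Section~\ref{sec:bits} treats general criteria. Section~\ref{sec:depth} relates the thresholds to the shells and gives examples. Section~\ref{sec:concl} concludes.

\emph{Notation.} The imaginary unit is $\ii$, the conjugate transpose is $A^*$, and $\langle x,y\rangle=x^*y$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius and trace norms $\|\cdot\|_F$ and $\|\cdot\|_1$. Vectors of $\C^{2n}$ are written $\xi=[u;y]$. An $n\times n$ matrix $W$ acts on them, and on subspaces of $\C^{2n}$, by $W\xi=[Wu;Wy]$. The set of $n$-dimensional subspaces of $\C^{2n}$ is $\Gr$. The smallest principal angle between two nonzero subspaces is $\angle(\cA,\cB)$. On $\Gr$, the largest principal angle $\Theta(\cA,\cB)$ is a metric, equal to the Hausdorff distance between the unit spheres of the subspaces in the spherical metric. Haar probability measure is $\mu$. The \emph{measure} of an arbitrary set means its outer measure. Frequencies $\omega$ range over $\R\cup\{\infty\}$.

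\section{Graphical Tests and Stability Criteria}\label{sec:form}
\subsection{Internal stability and the stability radius}
Fix a field $\F\in\{\R,\C\}$. A \emph{system} is a proper rational $n\times n$ matrix with coefficients in $\F$, and $\RH$ denotes the proper stable rational matrices over $\F$. For systems $G,H$, take normalized right coprime factorizations $G=N_GD_G^{-1}$ and $H=N_HD_H^{-1}$, and put
\[
X=[D_G;N_G],\qquad Y=[N_H;D_H].
\]
Both have orthonormal columns at every $s=\ii\omega$. Following \cite{phantom}, write $\cG(s)=\ran X(s)$ and $\cH^{-1}(s)=\ran Y(s)$. The positive feedback loop $G\#H$ is (internally) stable if and only if \cite{vinnicombe,phantom}
\begin{equation}\label{eq:stab}
\cG(s)\cap\cH^{-1}(s)=\{0\}\quad\text{for all }s\in\crhp .
\end{equation}
The \emph{true radius} of a stable loop is
\[
\alpha=\min_\omega\angle\big(\cG(\ii\omega),\cH^{-1}(\ii\omega)\big).
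\]
For $0<\rho\leq\pi/2$, let $\bB_\rho(G)$ consist of the systems $ND^{-1}$ with $D,N\in\RH$ and
\[
\big\|[D;N]-[D_G;N_G]\big\|_\infty<\sin(\rho/2).
\]
We call $\bB_\rho(G)\times\bB_\rho(H)$ the \emph{$\rho$-neighborhood} of the loop. The next fact is a case of the arcsine theorem of Qiu and Davison \cite{qd}.

\begin{lemma}\label{lem:robust}
If $G\#H$ is stable and $\rho\leq\alpha$, then every loop in its $\rho$-neighborhood is stable.
\end{lemma}
\begin{proof}
Let $\Delta,\Delta'$ be the perturbations of $X,Y$, and let $t\in[0,1]$. At $s=\ii\omega$ and for $x\neq0$, the vector $(X+t\Delta)x$ is nonzero and makes an angle less than $\rho/2$ with $Xx$. The same holds for $Y$. Hence $\det[X+t\Delta,\,Y+t\Delta']$ has no zero on the extended imaginary axis. Its winding number is independent of $t$, so it has no zero in $\crhp$. At $t=1$ this gives coprimeness and \eqref{eq:stab}.
\end{proof}

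\subsection{Two models of a stability condition}
The first model describes the frequencywise conditions compared in \cite{phantom}, drawn at finite resolution. It is stated over $\C$, since any complex matrix is the response of a real system at a given finite nonzero frequency.

\begin{defn}[Separation Test]\label{def:test}
A \emph{test with $M$ pixels} is a pair of maps $\bS,\bT$ from $\Gr$ to the subsets of $\{1,\dots,M\}$ such that
\begin{equation}\label{eq:sound}
\cA\cap\cB\neq\{0\}\ \Longrightarrow\ \bS(\cA)\cap\bT(\cB)\neq\emptyset .
\end{equation}
It \emph{separates} $(\cA,\cB)$ if $\bS(\cA)\cap\bT(\cB)=\emptyset$. It does so \emph{with radius $\rho$} if it separates every $(\cA',\cB')$ with $\Theta(\cA',\cA)<\rho/2$ and $\Theta(\cB',\cB)<\rho/2$.
\end{defn}

The second model concerns whole systems and allows any decision rule.

\begin{defn}[Criterion]\label{def:crit}
A \emph{$k$-bit criterion} is a list of at most $2^k$ \emph{certificates} $(\mathbf G_c,\mathbf H_c)$. Each is a pair of sets of systems such that $G\#H$ is stable for all $G\in\mathbf G_c$ and $H\in\mathbf H_c$. The criterion \emph{certifies} the loops in $\bigcup_c\mathbf G_c\times\mathbf H_c$. It certifies a loop \emph{with radius $\rho$} if it certifies every loop in the $\rho$-neighborhood, possibly by different certificates.
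\end{defn}

A catalogue of $2^k$ weights or multipliers, each with its stability theorem, is a $k$-bit criterion. So is any sound rule that reads a $k$-bit description of $G$ together with all of $H$, and any sound deterministic exchange of $k$ bits between the owners of $G$ and $H$. The bits may encode pictures, winding numbers or state-space data.

Let $(\UU,\KK)=(\mathrm U(n),\mathrm{SU}(n))$ if $\F=\C$, and $(\UU,\KK)=(\mathrm O(n),\mathrm{SO}(n))$ if $\F=\R$. Write $G^U=UGU^*$ for $U\in\UU$. The pair $(G^U,H^U)$ is the original loop in other coordinates, with factors $UX$ and $UY$.

\section{The Davis-Wielandt Shell and Its Augmentations}\label{sec:shell}
\subsection{The shell angle}
For a unit vector $\xi=[u;y]$, set
\begin{align*}
w(\xi)&=\big(2\re u^*y,\ 2\im u^*y,\ \|y\|^2-\|u\|^2\big),\\
\Gamma(\xi)&=[u\ \,y]^*[u\ \,y].
\end{align*}
The point $w(\xi)$ lies in the unit ball of $\R^3$, and $\Gamma(\xi)$ is an affine function of it. The shell of a nonzero subspace is \cite{davis,phantom}
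\[
\DW(\cA)=\{w(\xi):\xi\in\cA,\ \|\xi\|=1\}.
\]
Lift the ball to a hemisphere in $\R^4$ by $\hat w=(w,\sqrt{1-\|w\|^2})$. The \emph{shell angle} $\vartheta(\cA,\cB)$ is half the spherical distance between the lifted shells. It is the Bures angle of quantum information theory \cite{hubner}.

For positive semidefinite matrices, let $F(\Gamma,\Gamma')=\|\Gamma^{1/2}\Gamma'^{1/2}\|_1$. We use two classical formulas \cite{uhlmann,alberti}. For matrices $\Xi,\Xi'$ over $\F$ of equal size and with $n$ rows,
\begin{equation}\label{eq:uhlmann}
\max_{W\in\UU}\re\tr(\Xi'^*W\Xi)=\|\Xi\Xi'^*\|_1=F(\Xi^*\Xi,\Xi'^*\Xi').
\end{equation}
Moreover,
\begin{equation}\label{eq:alberti}
F(\Gamma,\Gamma')=\inf_{g\succ0}\tfrac12\tr(g\Gamma+g^{-1}\Gamma'),
\end{equation}
so $F$ is jointly concave. For $\Gamma=\Gamma(\xi)$ and $\Gamma'=\Gamma(\eta)$,
\[
F^2=\tr(\Gamma\Gamma')+2\sqrt{\det\Gamma\det\Gamma'}
=\tfrac12\big(1+\langle\hat w(\xi),\hat w(\eta)\rangle\big).
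\]
Thus $\cos\vartheta(\cA,\cB)$ is the largest value of $F(\Gamma(\xi),\Gamma(\eta))$ over unit $\xi\in\cA$ and $\eta\in\cB$. By \eqref{eq:uhlmann},
\begin{equation}\label{eq:orbit}
\vartheta(\cA,\cB)=\min_{W\in\mathrm U(n)}\angle(W\cA,\cB).
\end{equation}
This is a metric form of the DW separation theorem in \cite{phantom}. The \emph{DW radius} of a stable loop is
\[
\adw=\min_\omega\vartheta\big(\cG(\ii\omega),\cH^{-1}(\ii\omega)\big).
\]

\subsection{Augmented shells}
Associate with $\xi=[u;y]$ the matrix $[\xi]\in\F^{n\times q}$ given by
\[
[\xi]=\begin{cases}[u\ \,y], & \F=\C\ \ (q=2),\\
[\re u\ \im u\ \re y\ \im y], & \F=\R\ \ (q=4).\end{cases}
\]
Then $\re\langle\eta,W\xi\rangle=\re\tr([\eta]^*W[\xi])$ for $W\in\F^{n\times n}$. A \emph{$d$-frame} is a matrix $Z\in\F^{n\times d}$ with orthonormal columns, where $d=0$ is allowed. Let $\UU_Z=\{W\in\UU:WZ=Z\}$.

\begin{defn}[Augmented Shell]
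For a $d$-frame $Z$, define
\begin{align*}
\DW_Z(\cA)&=\{([\xi]^*[\xi],\,Z^*[\xi]):\xi\in\cA,\ \|\xi\|=1\},\\
\vartheta_Z(\cA,\cB)&=\min_{W\in\UU_Z}\angle(W\cA,\cB).
\end{align*}
\end{defn}

For $\F=\C$, this is the DW shell with $4d$ further real coordinates, which record the input and output along $d$ directions. For $\F=\R$ and $d=0$, it is a set of real $4\times4$ Gram matrices, which we call the \emph{real shell}.

\begin{lemma}\label{lem:aug}
Let $\cA,\cB\in\Gr$ and let $Z$ be a $d$-frame.
\begin{enumerate}
\item $\cos\vartheta_Z(\cA,\cB)$ is the maximum of
\[
\re\tr(T'^*T)+F(\Gamma-T^*T,\ \Gamma'-T'^*T')
\]
over $(\Gamma,T)\in\DW_Z(\cA)$ and $(\Gamma',T')\in\DW_Z(\cB)$.
\item Unit vectors $\xi,\eta$ give the same augmented point if and only if $W\xi=\eta$ for some $W\in\UU_Z$.
\item If $d+q<n$, then for each $W\in\UU_Z$ and $\xi\in\C^{2n}$ there is $W'\in\UU_Z\cap\KK$ with $W'\xi=W\xi$.
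\end{enumerate}
\end{lemma}
\begin{proof}
Split $[\xi]$ along $\ran Z$ and its orthogonal complement. The group $\UU_Z$ fixes the first part and acts by all isometries on the second, whose Gram matrix is $\Gamma-T^*T$. Now 1) follows from \eqref{eq:uhlmann}. Two tuples of vectors differ by an isometry exactly when their Gram matrices agree, which gives 2). For 3), choose a unit $v\in\F^n$ orthogonal to the columns of $Z$ and $[\xi]$, and take $W'=W(I+(\overline{\det W}-1)vv^*)$.
\end{proof}

For a stable loop, define
\begin{equation}\label{eq:alphad}
\alpha_d=\max_{d\text{-frames }Z}\ \min_\omega\ \vartheta_Z\big(\cG(\ii\omega),\cH^{-1}(\ii\omega)\big).
\end{equation}
One frame serves all frequencies. The maximum exists because $\vartheta_{UZ}(\cA,\cB)=\vartheta_Z(U^*\cA,U^*\cB)$ is continuous in $U$, $\cA$ and $\cB$. Adding columns to $Z$ shrinks $\UU_Z$, so
\[
\adw\leq\alpha_0\leq\alpha_1\leq\dots\leq\alpha_n=\alpha ,
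\]
with $\alpha_0=\adw$ when $\F=\C$.

\subsection{Concentration of measure}
Give $\mathrm{SU}(m)$ and $\mathrm{SO}(m)$, $m\geq3$, the geodesic distance induced by the Frobenius norm. Their Ricci curvatures are $\varrho=m/2$ and $\varrho=(m-2)/4$, respectively. By the Bakry-\'Emery criterion and Herbst's argument, a $1$-Lipschitz function exceeds its mean by $t\geq0$ or more with probability at most $e^{-\varrho t^2/2}$ \cite[Sec.~4.4 and App.~F]{agz}.

\begin{lemma}[cf.\ \cite{gm}]\label{lem:conc}
If closed subsets $S_1,S_2$ of one of these groups are at distance at least $\delta$, then $\mu(S_1)\mu(S_2)\leq e^{-\varrho\delta^2/4}$.
\end{lemma}
\begin{proof}
Let $a$ be the mean of $\min\{\dist(\cdot,S_1),\delta\}$. Then $\mu(S_1)\leq e^{-\varrho a^2/2}$ and $\mu(S_2)\leq e^{-\varrho(\delta-a)^2/2}$, while $a^2+(\delta-a)^2\geq\delta^2/2$.
\end{proof}

\section{Separation Tests: Dimension Three and Dimension $n$}\label{sec:pixels}
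In this section $\F=\C$ and $0<\eps\leq1$. The letters $c,C$ denote positive absolute constants.

\subsection{Matching the shell}
\begin{theorem}[Three Dimensions]\label{thm:three}
Let $n\geq2$. The least number of pixels in a test that separates every pair with $\vartheta(\cA,\cB)\geq\eps$ lies between $c\eps^{-3}$ and $C\eps^{-3}$.
\end{theorem}

By \eqref{eq:orbit} and the triangle inequality, such a test separates every pair with $\vartheta>\eps$ with radius $\vartheta-\eps$.

\begin{proof}
For the upper bound, divide the hemisphere into at most $C\eps^{-3}$ cells of spherical diameter less than $2\eps$. Let $\bS$ and $\bT$ both list the cells met by the lifted shell. Intersecting subspaces share a cell, and a shared cell forces $\vartheta<\eps$.

For the lower bound we may assume $\eps\leq1/4$. We use shells that are chords. Let
\[
Q=\{a=(a_0,a_1)\in\R^2\times\R^2:\|a_0\|,\|a_1\|\leq\tfrac12\}.
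\]
For $a\in Q$, let $\ell_a$ be the chord of the unit ball on the line $t\mapsto(a_0+ta_1,t)$. Its endpoints are $w(f)$ and $w(f')$ for some unit $f,f'\in\C^2$. With $e_1,\dots,e_n$ the standard basis, the subspace
\[
\cA_a=\operatorname{span}\{f\otimes e_1,\ f'\otimes e_2,\dots,f'\otimes e_n\}
\]
has shell $\ell_a$. For a pixel $z$, let $B_z=\{b\in Q:z\in\bT(\cA_b)\}$. Let $A_z$ be the set of $a\in Q$ such that $z\in\bS(W\cA_{a'})$ for some unitary $W$ and some $a'=(a_0',a_1)\in Q$ with $\|a_0'-a_0\|\leq\eps$.

\emph{The sets $A_z\times B_z$ cover volume at least $c\eps$.} Consider the pairs $(a,b)$ with
\[
\|b_0\|,\|b_1\|\leq\tfrac18,\qquad\tfrac18\leq\|a_1-b_1\|\leq\tfrac14,
\]
and with $a_0$ within $\eps$ of $a_0'=b_0-t(a_1-b_1)$ for some $|t|\leq1/2$. They lie in $Q\times Q$. For fixed $a_1$ and $b$, the admissible $a_0$ fill an area of at least $\eps/4$, so these pairs have volume at least $c\eps$. The chords $\ell_{a'}$ and $\ell_b$ meet at the interior point $(b_0+tb_1,t)$. By \eqref{eq:orbit}, some $W\cA_{a'}$ meets $\cA_b$ nontrivially. By \eqref{eq:sound}, $(a,b)$ lies in some $A_z\times B_z$.

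\emph{Each $A_z\times B_z$ has volume at most $C\eps^4$.} If $(a,b)$ belongs to it, the test fails to separate some $(W\cA_{a'},\cA_b)$. Hence the chords contain points $(a_0'+ta_1,t)$ and $(b_0+t'b_1,t')$ at Euclidean distance less than $2\eps$. It follows that
\[
\|a_0-b_0+t(a_1-b_1)\|\leq\eps+2\eps+|t-t'|\,\|b_1\|\leq4\eps .
\]
Regard $a$ and $b$ as $2\times2$ matrices. Since $\|a_1-b_1\|\leq1$, we get $|\det(a-b)|\leq4\eps$. This persists on the closures $A,B$ of $A_z,B_z$. Now
\[
\det(a-b)=\det a+\det b-\langle a,Jb\rangle
\]
for a signed permutation $J$ of $\R^4$. In $e^{\ii\det(a-b)/(4\eps)}$ the first two terms give unimodular factors that each depend on one variable. Plancherel's theorem in $\R^4$ therefore yields, with $|\cdot|$ denoting volume,
\begin{align*}
\cos(1)\,|A||B|&\leq\Big|\int_A\int_Be^{\ii\det(a-b)/(4\eps)}\,db\,da\Big|\\
&\leq(8\pi\eps)^2\sqrt{|A||B|}.
\end{align*}
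So $|A||B|\leq C\eps^4$. The two estimates give $M\geq c\eps^{-3}$.
\end{proof}

The last step is a continuous version of the discrepancy bound for inner products \cite{kn}.

\subsection{Beating the shell}
\begin{theorem}[Dimension Gap]\label{thm:gap}
Let $n\geq3$.
\begin{enumerate}
\item Fix any $\cA,\cB\in\Gr$ and any test with $M$ pixels. The set of $U\in\mathrm{SU}(n)$ for which the test separates $(U\cA,U\cB)$ with radius $\vartheta(\cA,\cB)+\eps$ has measure at most $2Me^{-n\eps^2/32}$.
\item There is a test with at most $(C/\eps)^{4n}$ pixels that separates every pair with $\angle(\cA,\cB)\geq\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
1): Write $\vartheta=\vartheta(\cA,\cB)$. By \eqref{eq:orbit} and Lemma~\ref{lem:aug}-3), there are $W\in\mathrm{SU}(n)$ and unit $\xi\in\cA$, $\eta\in\cB$ with $\langle\eta,W\xi\rangle=\cos\vartheta$. Rotations through $\vartheta/2$ in the span of $W\xi$ and $\eta$ carry these two vectors to their spherical midpoint. They move no unit vector farther than $\vartheta/2$. Hence there are $\cA_1,\cB_1\in\Gr$ with
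\[
\Theta(\cA_1,\cA),\ \Theta(\cB_1,\cB)\leq\vartheta/2,\qquad W\cA_1\cap\cB_1\neq\{0\}.
\]
By \eqref{eq:sound}, the $M$ sets $\{U:z\in\bS(UW\cA_1)\cap\bT(U\cB_1)\}$ cover $\mathrm{SU}(n)$. By invariance of $\mu$, there is a pixel $z$ for which the closures of
\[
A=\{V:z\in\bS(V\cA_1)\},\qquad B=\{V:z\in\bT(V\cB_1)\}
\]
both have measure at least $1/M$.

Suppose that $U$ is at distance less than $\eps/2$ from some $V\in A$ and from some $V'\in B$. A path in the group moves each unit vector of $\C^{2n}$ by at most its length. Thus $\Theta(V\cA_1,U\cA)$ and $\Theta(V'\cB_1,U\cB)$ are less than $(\vartheta+\eps)/2$. The pictures of $V\cA_1$ and $V'\cB_1$ share $z$, so the test fails at $U$. Every successful $U$ is therefore at distance at least $\eps/2$ from $A$ or from $B$. By Lemma~\ref{lem:conc}, each alternative has measure at most $Me^{-n\eps^2/32}$.

2): Divide the unit sphere of $\C^{2n}$ into at most $(C/\eps)^{4n}$ cells of spherical diameter less than $\eps$, and list the cells met by the subspace.
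\end{proof}

\begin{corol}\label{cor:dim}
Let $\bS,\bT$ map $\Gr$ to subsets of $[0,1]^\nu$ and satisfy \eqref{eq:sound}. Call the distance between $\bS(\cA)$ and $\bT(\cB)$ in the maximum norm the \emph{gap} of $(\cA,\cB)$. Let $0<h\leq1$.
\begin{enumerate}
\item If $n\geq2$ and the gap is at least $h\,\vartheta(\cA,\cB)$ for all pairs, then $\nu\geq3$. The largest gap among finitely many such planar pictures cannot satisfy this inequality either.
\item Let $n\geq3$ and fix $\cA,\cB$. Suppose that, for $U$ in a set of measure $p>0$, all pairs within radius $\vartheta(\cA,\cB)+\eps$ of $(U\cA,U\cB)$ have gap at least $h$. Then
\[
\nu\ln(2/h)\geq n\eps^2/32-\ln(2/p).
\]
\end{enumerate}
\end{corol}
\begin{proof}
For $0<h'\leq1$, divide the cube into at most $(2/h')^\nu$ cells of side less than $h'$. The resulting test separates every pair whose gap is at least $h'$. For 2), take $h'=h$ and apply Theorem~\ref{thm:gap}. For a single picture in 1), take $h'=h\eps$, apply Theorem~\ref{thm:three}, and let $\eps\to0$. The case of several pictures is addressed in Remark~\ref{rem:several}.
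\end{proof}

\begin{remark}[Scope of the Planar Obstruction]\label{rem:several}
The claim about several planar pictures, here and in the Introduction, must be restricted. The proof covers pictures that are placed side by side and read as one test. That is, \eqref{eq:sound} holds for their disjoint union, and the gap is the \emph{smallest} of the individual gaps. Such a collection has $O(\eps^{-2})$ cells, and Theorem~\ref{thm:three} applies. If instead separation in \emph{any one} picture suffices, as with rotated SRGs, the collection is equivalent to the Cartesian product of its members. For two or more planar pictures this product has dimension at least four, and Theorem~\ref{thm:three} gives no obstruction. The second sentence of Corollary~\ref{cor:dim}-1) is thus established only in the side-by-side form. No other result uses it.
\end{remark}

The lifted shell, in a bi-Lipschitz chart of the hemisphere, satisfies the inequality in 1) with $\nu=3$. At fixed resolution and in generic coordinates, dimensions from four up to $o(n)$ bring no asymptotic gain.

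\section{General Criteria: The Price in Bits}\label{sec:bits}
A criterion need not compare pictures for disjointness, and it may use all frequencies jointly. The next theorem covers this generality.

\begin{theorem}[Price of a Radius]\label{thm:main}
Let $\F\in\{\R,\C\}$, let $G\#H$ be stable, and let $0\leq d\leq n-5$ and $0<\rho\leq\pi/2$. Put $\eps=|\cos\rho-\cos\alpha_d|$.
\begin{enumerate}
\item Suppose $\rho>\alpha_d$. If a $k$-bit criterion certifies $(G^U,H^U)$ with radius $\rho$ for all $U$ in a subset of $\KK$ of measure $p>0$, then
\[
k+\log_2(1/p)\ \geq\ \frac{\eps\,n\,(d+1)}{90}.
\]
\item Suppose $\rho<\alpha_d$. Then there is a criterion with
\[
k=2nd\log_2(9/\eps)
\]
that certifies $(G^U,H^U)$ with radius $\rho$ for every $U\in\KK$.
\item For $\rho<\alpha_d$ there is also a list of at most $(9/\eps)^{2nd}$ $d$-frames, depending only on $\F,n,d,\eps$, with the following property. For every $U\in\KK$ it contains a frame $Z$ such that each loop $(G_1,H_1)$ in the $\rho$-neighborhood of $(G^U,H^U)$ satisfies
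\begin{equation}\label{eq:augsep}
\DW_Z(\cG_1(s))\cap\DW_Z(\cH_1^{-1}(s))=\emptyset
\end{equation}
for all $s\in\crhp$.
\end{enumerate}
\end{theorem}

The criteria in 1) and 2) may be designed for the given loop, but not for the coordinates $U$. Part 3) shows that the certificates have a graphical form that needs no such design. Condition \eqref{eq:augsep} implies \eqref{eq:stab} for any loop. For $d=0$ and $\F=\C$, it is the pointwise DW condition of \cite{phantom}.

\begin{corol}[Optimality of the Shell]\label{cor:opt}
Let $n\geq5$ and let $G\#H$ be stable. If a $k$-bit criterion certifies $(G^U,H^U)$ with radius $\rho$ on a subset of $\KK$ of measure $p>0$, then
\[
\rho\ \leq\ \alpha_0+15\sqrt{\frac{k+\log_2(1/p)}{n}} .
\]
Every radius below $\alpha_0$ is certified in all coordinates by pointwise separation of the DW shells if $\F=\C$, and of the real shells if $\F=\R$.
\end{corol}
\begin{proof}
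Take $d=0$ in Theorem~\ref{thm:main}. For $\alpha_0\leq\rho\leq\pi/2$,
\[
\cos\alpha_0-\cos\rho\geq1-\cos(\rho-\alpha_0)\geq4(\rho-\alpha_0)^2/\pi^2 ,
\]
and $\tfrac\pi2\sqrt{90}<15$.
\end{proof}

For the proof of Theorem~\ref{thm:main}, define
\[
\kappa(W)=\max_\omega\big\|Y(\ii\omega)^*(I_2\otimes W)X(\ii\omega)\big\|,\quad W\in\F^{n\times n}.
\]
This is a seminorm, and $\kappa(W)\leq\|W\|$. For $U,V\in\UU$, the number $\kappa(V^*U)$ is the cosine of the least angle between $U\cG(\ii\omega)$ and $V\cH^{-1}(\ii\omega)$ over all $\omega$.

\subsection{The lower bound}
A certificate that serves the coordinates $U$ and $V$ also covers the mismatched loop $(G^U,H^V)$. Certificates promise stability only, with no margin. The first lemma overcomes this by turning every small mismatched margin into an actual instability, each at its own frequency.

\begin{lemma}\label{lem:interp}
For any finite family $U_i\in\KK$, there are $G_i\in\bB_\rho(G^{U_i})$ and $H_i\in\bB_\rho(H^{U_i})$ such that $G_i\#H_j$ is unstable whenever $\kappa(U_j^*U_i)>\cos\rho$.
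\end{lemma}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

With a single $U_i=I$, this shows that no criterion certifies a radius larger than $\alpha$. The second lemma bounds the set of coordinates that one certificate can serve.

\begin{lemma}\label{lem:pack}
Let $d\leq n-5$ and $\eps>0$. If $R\subseteq\KK$ is compact and $\kappa(V^*U)\leq\cos\alpha_d-\eps$ for all $U,V\in R$, then
\[
\mu(R)\leq e^{-\eps n(d+1)/128}.
\]
\end{lemma}
\begin{proof}
Let $J=\lfloor d/(2q)\rfloor$. We construct subspaces $\{0\}=E_0\subseteq\dots\subseteq E_{J+1}$ of $\F^n$ with $\dim E_j\leq2qj$. Let $\KK_j$ be the subgroup of $\KK$ that fixes $E_j$ pointwise, and let $\mu_j$ be its Haar measure. It is a copy of $\mathrm{SU}(m_j)$ or $\mathrm{SO}(m_j)$ with $m_j\geq n-2qj$.

Suppose that $E_j$ is given and $j\leq J$, so that $m_j\geq5$. Choose a $d$-frame whose range contains $E_j$. By \eqref{eq:alphad} and Lemma~\ref{lem:aug}-3), there are a frequency $\omega$ and unit vectors $\xi\in\cG(\ii\omega)$, $\eta\in\cH^{-1}(\ii\omega)$ such that
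\[
f_j(W)=\re\langle\eta,W\xi\rangle
\]
has maximum at least $\cos\alpha_d$ on $\KK_j$. Let $W_j\in\KK_j$ be a maximizer. Obtain $E_{j+1}$ by adjoining the columns of $[\xi]$ and $[\eta]$ to $E_j$.

Put $R_j=R\,\KK_j$. We claim that
\begin{equation}\label{eq:step}
\mu(R_{j+1})\leq e^{-\eps(m_j-2)/8}\mu(R_j).
\end{equation}
Fix $U_0\in\KK$ and let $S=\{U\in\KK_j:U_0U\in R_{j+1}\}$. The elements of $\KK_{j+1}$ fix $\xi$ and $\eta$, and $f_j\leq\kappa$. The hypothesis on $R$ thus gives
\[
f_j(V^*U)\leq f_j(W_j)-\eps\qquad\text{for }U,V\in S.
\]
Let $t$ be the distance in $\KK_j$ from $U$ to $VW_j$. Then $V^*U=W_je^{tL}$ for some $L$ in the Lie algebra of $\KK_j$ with $\|L\|_F=1$. Along this geodesic, $f_j$ has zero initial derivative, and its second derivative is at most $\|L\|^2$ in modulus. Hence $\eps\leq t^2\|L\|^2/2$. If $\F=\C$, this gives $t^2\geq2\eps$. If $\F=\R$, the nonzero singular values of $L$ come in pairs, so $\|L\|^2\leq1/2$ and $t^2\geq4\eps$. In both cases Lemma~\ref{lem:conc}, applied to $S$ and $SW_j$, yields
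\[
\mu_j(S)^2\leq e^{-\eps(m_j-2)/4}.
\]
By invariance, $\mu(R_{j+1})$ is the average of $\mu_j(S)$ over $U_0\in\KK$. The set $S$ is empty unless $U_0\in R_{j+1}\KK_j=R_j$. This proves \eqref{eq:step}.

Finally, $R\subseteq R_{J+1}$ and
\[
\sum_{j=0}^J(m_j-2)\geq(J+1)(n-2-qJ)\geq\frac{d+1}{8}\cdot\frac n2 ,
\]
because $q\leq4$ and $qJ\leq(n-5)/2$. Multiplying the inequalities \eqref{eq:step} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}-1)]
Let $\Sigma\subseteq\KK$ be the given set, and let $0<\sigma<\eps/2$. Choose finitely many $U_i\in\Sigma$ whose closed $\sigma$-balls in $\KK$, in the spectral norm, cover $\Sigma$. Take $G_i,H_i$ from Lemma~\ref{lem:interp}. Each loop $(G_i,H_i)$ has a certificate $c(i)$. If $c(i)=c(j)$, then $G_i\#H_j$ is stable, so $\kappa(U_j^*U_i)\leq\cos\rho$.

Let $R_c$ be the union of the balls with $c(i)=c$. For $U,V\in R_c$,
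\[
\kappa(V^*U)\leq\cos\rho+2\sigma=\cos\alpha_d-(\eps-2\sigma).
\]
Lemma~\ref{lem:pack} gives $p\leq2^ke^{-(\eps-2\sigma)n(d+1)/128}$. Let $\sigma\to0$ and use $128\ln2<90$.
\end{proof}

\begin{remark}
The systems in Lemma~\ref{lem:interp} can have very high order. They are not needed if each certificate guarantees a true radius of at least $\rho$ for all loops that it covers. Lemma~\ref{lem:pack} then applies directly to the closure of $\{U:(G^U,H^U)\in\mathbf G_c\times\mathbf H_c\}$. For such criteria, the same bound holds as soon as the unperturbed loops $(G^U,H^U)$ are certified on a set of measure $p$.
\end{remark}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}-2) and 3)]
Let $Z_0$ attain \eqref{eq:alphad}, put $P=Z_0Z_0^*$ and $P^\perp=I-P$, and set $\sigma=\eps/4$. Suppose that $W\in\UU$ satisfies
\begin{equation}\label{eq:near}
\|(W-I)Z_0\|\leq2\sigma .
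\end{equation}
Then $W^*$ satisfies \eqref{eq:near} too. The matrix $\hat W=P+P^\perp WP^\perp$ lies in the convex hull of $\UU_{Z_0}$, since every contraction is an average of isometries. Also $W-\hat W=(W-I)P+P(W-I)P^\perp$ has norm at most $4\sigma$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(W)\leq\cos\alpha_d+4\sigma=\cos\rho<1 .
\end{equation}

If in addition $W\in\KK$, write $W=e^L$ with $L=-L^*$ over $\F$ and $\|L\|\leq\pi$. For $t\in[0,1]$ and $|\theta|\leq\pi$ we have $|e^{\ii t\theta}-1|\leq|e^{\ii\theta}-1|$. So $e^{tL}$ satisfies \eqref{eq:near}, and hence \eqref{eq:kappa}. Thus $\det[e^{tL}X,\,Y]$ never vanishes on the extended imaginary axis, and stability passes from $G\#H$ to $G^W\#H$. By \eqref{eq:kappa} and Lemma~\ref{lem:robust}, the whole $\rho$-neighborhood of $(G^W,H)$ is stable.

Choose a maximal family of $d$-frames $Z_c$ at mutual spectral distance greater than $\sigma$. A volume comparison in $\F^{n\times d}$ bounds its size by $(1+2/\sigma)^{2nd}\leq(9/\eps)^{2nd}$. The sets
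\[
R_c=\{U\in\KK:\|UZ_0-Z_c\|\leq\sigma\}
\]
cover $\KK$. Define
\[
\mathbf G_c=\bigcup_{U\in R_c}\bB_\rho(G^U),\qquad\mathbf H_c=\bigcup_{V\in R_c}\bB_\rho(H^V).
\]
For $U,V\in R_c$, the matrix $W=V^*U$ satisfies \eqref{eq:near}. Conjugating by $V$ shows that the $\rho$-neighborhood of $(G^U,H^V)$ is stable. So $(\mathbf G_c,\mathbf H_c)$ is a certificate, which proves 2).

For 3), let $U\in R_c$ and $Z=Z_c$. Suppose that \eqref{eq:augsep} fails at some $s$. By Lemma~\ref{lem:aug}-2) and 3), there is $W\in\UU_Z\cap\KK$ such that $G_1^W\#H_1$ is unstable. However, $WU\in R_c$. Hence $G_1^W\in\mathbf G_c$ and $H_1\in\mathbf H_c$, a contradiction.
\end{proof}

\section{Reading the Price from the Shells}\label{sec:depth}
\subsection{Depth of an overlap}
Two shells may meet because of a few signal directions or because of many. To distinguish these cases, define for $0\leq r<n$
\[
\delta_r(\cA,\cB)=\max\vartheta(\cA',\cB'),
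\]
where $\cA'\subseteq\cA$ and $\cB'\subseteq\cB$ have codimension $r$. This construction parallels that of higher-rank numerical ranges \cite{lipoon}. For a loop, let $\delta_r=\inf_\omega\delta_r(\cG(\ii\omega),\cH^{-1}(\ii\omega))$, so that $\delta_0=\adw$.

\begin{prop}\label{prop:depth}
Let $G\#H$ be stable.
\begin{enumerate}
\item For $r\leq n-3$, at each frequency,
\begin{multline*}
\cos\delta_r(\cG,\cH^{-1})=\inf_{g\succ0}\tfrac12\big[\lambda_{r+1}\big(X^*(g\otimes I)X\big)\\
+\lambda_{r+1}\big(Y^*(g^{-1}\otimes I)Y\big)\big].
\end{multline*}
Here $g$ is $2\times2$ Hermitian and $\lambda_j$ is the $j$th largest eigenvalue.
\item If $\F=\C$ and $2d<n$, then $\alpha_d\leq\delta_{2d}$. If $\F=\R$ and $2d+48<n$, then $\alpha_d\leq\delta_{2d+48}$.
\item Suppose that every $\omega$ satisfies
\[
\|X(\ii\omega)-X(\ii\omega_l)\|+\|Y(\ii\omega)-Y(\ii\omega_l)\|\leq\sigma
\]
for one of $n_f$ fixed frequencies $\omega_l$. If $d=4qrn_f\leq n$, then
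\[
\cos\alpha_d\leq\max\{\cos\delta_r,\cos\alpha\}+\sigma .
\]
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:depth}.
\end{proof}

Up to shift and scale, the matrices in 1) are those whose extreme eigenvalues are used to draw the shells \cite{lestas,phantom}. Their other eigenvalues govern the cost of improving on the drawing. By Theorem~\ref{thm:main}, a radius a fixed amount above $\delta_r$ costs $\Omega(nr)$ bits in generic coordinates, provided $r\geq48$ in the real case. A radius a fixed amount below $\min\{\delta_r,\alpha\}$ costs $O(nrn_f)$ bits, for a sufficiently fine frequency grid. In both statements the corresponding $d$ must be at most $n-5$.

\subsection{Repeated components and examples}
\begin{corol}\label{cor:copies}
Let $G_0\#H_0$ be a stable loop with $n_0$ channels over $\R$ or $\C$. Put $G=G_0\otimes I_m$ and $H=H_0\otimes I_m$, where $m\geq2$ and $n=n_0m\geq8$. Both loops have the same DW radius $\adw$. If a $k$-bit criterion certifies $(G^U,H^U)$ with radius $\rho>\adw$ on a subset of $\KK$ of measure $p>0$, then
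\[
k+\log_2(1/p)\ \geq\ \frac{(\cos\adw-\cos\rho)\,n^2}{270\,n_0}.
\]
\end{corol}
\begin{proof}
Each shell of the large loop lies between the corresponding shell of the small loop and its convex hull. A shell is convex or the surface of an ellipsoid, and disjoint shells have disjoint convex hulls \cite{phantom}. The concave function $F$ attains its maximum $1$ on the diagonal. Moving two points toward each other therefore does not decrease it, so over disjoint hulls it is maximized on the shells. Hence the DW radii agree.

Let $d=\lfloor m/2\rfloor-1$, so that $d\leq n-5$ and $d+1\geq m/3$. At a frequency attaining $\adw$, choose unit vectors $\xi_0,\eta_0$ in the two subspaces of the small loop with $F(\Gamma(\xi_0),\Gamma(\eta_0))=\cos\adw$. Fix a $d$-frame $Z$. The condition $Z^*[\xi_0\otimes z]=0$ imposes at most $2d\leq m-2$ complex linear equations on $z\in\C^m$. Their solution space contains a unit vector with $z^{\mathsf T}z=0$. Then $\xi_0\otimes z$ has Gram matrix $\Gamma(\xi_0)$ and is isotropic in the sense of Appendix~\ref{app:depth}. Treat $\eta_0$ likewise. Lemma~\ref{lem:aug}-1), together with \eqref{eq:iso} if $\F=\R$, gives $\alpha_d\leq\adw$. Now apply Theorem~\ref{thm:main}-1).
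\end{proof}

\begin{example}
Let $G=\operatorname{diag}(1,-1)\otimes I_m$ and $H=-G$. The subspaces $\cG$ and $\cH^{-1}$ are orthogonal, so the true radius has its largest possible value $\pi/2$. Their shells coincide, so $\adw=0$. Certifying any fixed positive radius in half of the coordinate systems takes $\Omega(n^2)$ bits. At fixed accuracy, this is the order needed to describe $G^U$ itself.
\end{example}

\begin{example}
Let $G$ and $H$ be constant orthogonal projections of rank $r$ with $GH=0$, where $1\leq r\leq\min\{n/2,n-5\}$. The loop splits into scalar loops, and $\alpha=\pi/4$. If $d<r$, the orthogonal complement of any $d$-frame $Z$ contains unit vectors $x\in\ran G$ and $y\in\ran H$. Some $W\in\UU_Z$ maps $[x;x]\in\cG$ to $[y;y]\in\cH^{-1}$, so $\alpha_d=0$. If $Z$ spans $\ran G$, then $\UU_Z$ preserves $\cG$, so $\alpha_r=\pi/4$. For each fixed $\rho\in(0,\pi/4)$, the least number of bits that certifies radius $\rho$ in all coordinates is therefore of order $nr$. Every order from $n$ to $n^2$ occurs.
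\end{example}

\section{Conclusions}\label{sec:concl}
The DW shell marks a threshold among graphical representations. A picture whose gaps are at least proportional to the shell angle needs three dimensions. At fixed resolution, a picture that improves on the shell by a fixed amount in generic unitary coordinates needs a dimension proportional to the number of channels. For general criteria, augmented shells give the best order of bits for each stable loop, within the range and accuracy of Theorem~\ref{thm:main}. For large loops, substantial gains over the shell, or over its real version for real systems, must therefore come from known structure or from information that grows with $n$.

The dependence on $\eps$ in Theorem~\ref{thm:main} differs between the two bounds. Closing this gap remains open, as do the analogous questions for smaller groups of coordinate changes and for randomized criteria that may err.

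\appendices
\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
We first record an interpolation fact. Let finitely many real nodes $\omega_l\neq0$ have distinct moduli, and let $\Phi_l$ be complex matrices of equal size with $\|\Phi_l\|<\gamma$. Then there is a strictly proper $\Delta\in\RH$ with $\Delta(\ii\omega_l)=\Phi_l$ and $\|\Delta\|_\infty<\gamma$.

If $\F=\R$, first add the nodes $-\omega_l$ with values $\overline{\Phi_l}$. Seek
\[
\Delta(s)=\sum_lC_l\,\phi_l(s),\qquad\phi_l(s)=\frac{\tau}{s-\ii\omega_l+\tau}.
\]
As $\tau\downarrow0$, the matrix $[\phi_l(\ii\omega_{l'})]$ tends to the identity. So the coefficients are uniquely determined for small $\tau$, and $C_l\to\Phi_l$. Also $\sup_\omega\sum_l|\phi_l(\ii\omega)|\to1$, which gives the norm bound. In the real case, uniqueness makes the coefficients at opposite nodes conjugate, so $\Delta$ is real rational.

Now let $(i,j)$ satisfy $\kappa(U_j^*U_i)>\cos\rho$. By continuity, the angle between $U_i\cG(\ii\omega)$ and $U_j\cH^{-1}(\ii\omega)$ is less than $\rho$ on an open set of frequencies. Choose a finite nonzero $\omega_{ij}$ in this set, with different moduli for different pairs $(i,j)$. There are unit $x,x'$ such that
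\[
\xi=U_iX(\ii\omega_{ij})x,\qquad\eta=U_jY(\ii\omega_{ij})x'
\]
have a real inner product greater than $\cos\rho$. Thus $\|\xi-\eta\|/2<\sin(\rho/2)$. Prescribe
\[
\Delta_i(\ii\omega_{ij})=\tfrac12(\eta-\xi)x^*,\qquad\Delta_j'(\ii\omega_{ij})=\tfrac12(\xi-\eta)x'^* .
\]
The interpolation fact provides strictly proper $\Delta_i,\Delta_j'\in\RH$ of norm less than $\sin(\rho/2)$ that meet all these prescriptions.

Define $G_i$ and $H_j$ by the factors $U_iX+\Delta_i$ and $U_jY+\Delta_j'$. Their denominators are unchanged at infinity, so these systems are proper and lie in the required balls. At $\ii\omega_{ij}$, the ranges of both factors contain $(\xi+\eta)/2\neq0$. Any right factorization over $\RH$ is a coprime one multiplied on the right by a stable matrix. These ranges therefore lie in the pointwise graph of $G_i$ and the pointwise inverse graph of $H_j$, respectively. Hence \eqref{eq:stab} fails for $G_i\#H_j$.\hfill$\square$

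\section{Proof of Proposition~\ref{prop:depth}}\label{app:depth}
1): The shell of a subspace of dimension at least three is the joint numerical range of three Hermitian forms, and is convex \cite{ayp}. The expression in \eqref{eq:alberti} is affine in $(\Gamma,\Gamma')$ and convex in $g$. Also $\tr(g^{\mathsf T}\Gamma(\xi))=\xi^*(g\otimes I)\xi$. The minimax theorem \cite{sion} gives
\begin{multline*}
\cos\vartheta(\cA',\cB')=\inf_{g\succ0}\tfrac12\Big[\max_\xi\xi^*(g\otimes I)\xi\\
+\max_\eta\eta^*(g^{-1}\otimes I)\eta\Big],
\end{multline*}
with $\xi\in\cA'$ and $\eta\in\cB'$ of unit length. Minimize over the subspaces and apply the Courant-Fischer theorem.

2): Fix a frequency and a $d$-frame $Z$, and write $\cA=\cG(\ii\omega)$, $\cB=\cH^{-1}(\ii\omega)$. The equations $Z^*u=Z^*y=0$ define subspaces $\cA_0\subseteq\cA$ and $\cB_0\subseteq\cB$ of codimension at most $2d$. If $\F=\C$, Lemma~\ref{lem:aug}-1) gives
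\[
\vartheta_Z(\cA,\cB)\leq\vartheta(\cA_0,\cB_0)\leq\delta_{2d}(\cA,\cB),
\]
as required.

Let $\F=\R$. For $\xi=[u;y]$ put $\Xi=[u\ \,y]$, and call $\xi$ \emph{isotropic} if $\Xi^{\mathsf T}\Xi=0$. There is a fixed unitary $Q\in\C^{4\times4}$ with $[\xi]=[\Xi\ \,\overline\Xi]Q/\sqrt2$. For an isotropic unit vector this gives $[\xi]^*[\xi]=\frac12Q^*(\Gamma(\xi)\oplus\overline{\Gamma(\xi)})Q$. Hence
\begin{equation}\label{eq:iso}
F\big([\xi]^*[\xi],[\eta]^*[\eta]\big)=F\big(\Gamma(\xi),\Gamma(\eta)\big)
\end{equation}
for isotropic unit vectors $\xi,\eta$.

Choose unit $\xi_j\in\cA_0$ and $\eta_j\in\cB_0$ successively for $j=1,\dots,7$. Require both halves of $\xi_j$ to be orthogonal to the columns of all earlier $[\xi_i]$, and likewise for $\eta_j$. This adds at most $48$ linear conditions on each side, so we can arrange that
\[
F(\Gamma(\xi_j),\Gamma(\eta_j))\geq\cos\delta_{2d+48}(\cA,\cB).
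\]
Put $\xi=\sum c_j\xi_j$ and $\eta=\sum c_j\eta_j$. All Hermitian and bilinear cross terms vanish. Isotropy of $\xi$ and $\eta$ thus amounts to six homogeneous linear equations in the seven numbers $c_j^2$. Take a solution with $\sum|c_j|^2=1$. Then $\Gamma(\xi)=\sum|c_j|^2\Gamma(\xi_j)$, and similarly for $\eta$. Concavity of $F$, \eqref{eq:iso} and Lemma~\ref{lem:aug}-1) give $\vartheta_Z(\cA,\cB)\leq\delta_{2d+48}(\cA,\cB)$.

3): Fix $\gamma>\max\{\cos\delta_r,\cos\alpha\}$ and a sample frequency $\omega_l$, with subspaces $\cA,\cB$ as above. For $W\in\UU$, consider the Hermitian form
\[
h_W(\xi,\eta)=\gamma\|\xi\|^2+\gamma\|\eta\|^2-2\re\langle\eta,W\xi\rangle
\]
on $\cA\times\cB$. Since $\gamma>\cos\alpha$, the form $h_I$ is positive definite. By \eqref{eq:orbit}, there are subspaces $\cA',\cB'$ of codimension $r$ such that every $h_W$ is nonnegative on $\mathcal N=\cA'\times\cB'$. Let $\mathcal M$ be the $h_I$-orthogonal complement of $\mathcal N$, which has dimension $2r$. Let $E_l\subseteq\F^n$ be spanned by the columns of $[\xi]$ and $[\eta]$ as $(\xi,\eta)$ runs through a basis of $\mathcal M$. Then $\dim E_l\leq4qr$.

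If $W$ fixes $E_l$ pointwise, then $W\xi=\xi$ and $W^*\eta=\eta$ for all $(\xi,\eta)\in\mathcal M$. The sesquilinear forms of $h_W$ and $h_I$ then agree whenever one argument lies in $\mathcal M$. So $h_W$ is the direct sum of $h_I|_{\mathcal M}$ and $h_W|_{\mathcal N}$, and it is nonnegative. This means that $\cos\angle(W\cA,\cB)\leq\gamma$.

Choose a $d$-frame $Z$ whose range contains every $E_l$. For $W\in\UU_Z$, the norm $\|Y^*(I_2\otimes W)X\|$ is at most $\gamma$ at the sample frequencies, and at most $\gamma+\sigma$ at all frequencies. Hence $\cos\alpha_d\leq\gamma+\sigma$. Let $\gamma$ decrease to its lower bound.\hfill$\square$

\end{document}
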